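# An Elementary Convergence Proof for the Control Reduced Primal Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The control reduced primal interior point method of Weiser, Gänzler and Schiela is revisited for their model problem: linear-quadratic elliptic optimal control with box constraints on the control and a positive regularization parameter, on a bounded domain in at most three dimensions. A short, self-contained proof is given of their theorem that inexact short step pathfollowing, started near the central path, converges linearly in $H^1$. The motion of the central path and the error of a Newton step are both estimated by one energy identity and the inequality of arithmetic and geometric means. No bound on second derivatives or on the inverse Jacobian is needed, and all constants are explicit.

**AMS MSC 2000:** 90C51, 49M15

**Keywords:** interior point methods in function space, optimal control, pathfollowing, monotonicity

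## 1 Introduction

Optimal control problems with PDE constraints are solved on ever finer meshes, so a useful convergence theory should not depend on the number of unknowns. For interior point methods this has led to analyses in function space, both of primal-dual methods [9, 10] and of primal ones [7].

Following an idea of Hinze [5], Weiser, Gänzler and Schiela [11] eliminate the control pointwise from the barrier problem and apply Newton's method to the equations for the state and the adjoint state. Their main convergence theorem [11, Thm. 3.4] concerns a linear-quadratic elliptic problem with box constraints. It states that one inexact Newton step per reduction of the barrier parameter $\mu$ by a suitable fixed factor keeps the iterates in an $\mathcal O(\sqrt\mu)$ neighbourhood of the central path. Linear convergence follows. The companion paper [8] also obtains local superlinear convergence under a non-degeneracy condition. Recent work on related problems [1, 4] treats different algorithms, of proximal type.

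The proof in [11] rests on four ingredients:

- differentiability of the central path and a bound on its slope, for which it refers to [7];
- a bound on the second derivative of the eliminated control;
- a bound on the inverse Jacobian, obtained from a saddle point lemma [2];
- the refined Newton-Mysovskii theorem [3].

Here the same theorem is proved without any of them. The only analytical tools are Banach's fixed point theorem, the Lax-Milgram lemma and the embedding $H_0^1\subset L^4$. At each point of the domain, the slack and the multiplier of a control bound lie on the hyperbola $s\eta=\mu$, and a Newton step moves them along its tangent. An energy identity bounds the distance between two solutions of the state and adjoint equations by products of slack differences and multiplier differences. For points on two hyperbolas, and for a point on a tangent, these products are bounded by the inequality of arithmetic and geometric means.

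The individual devices have precedents. The energy identity is the monotonicity argument used for discretization errors in [5] and [11, Lemma 4.4], and the existence proof is Zarantonello's contractive averaging [13]. The inequality $4AB\le(A+B)^2$ is standard in the analysis of primal-dual methods [12, Ch. 5]. Closest in technique is Permenter [6, Lemmas 2.2 and 3.1], who uses monotonicity to compare a central point with a tangent point and with another central point. That work concerns finite dimensional quadratic programs, a different Newton update and a different distance. Our contribution is the pointwise estimate of Lemma 2.1(ii), which turns such a comparison directly into a quadratic error bound in $H^1$. The concluding induction is that of [11].

Section 2 introduces the reduced system and estimates the central path. Section 3 treats the Newton step and proves the convergence theorem. The differentiability of the path and the finite element error estimates of [11] are separate results, which are neither used nor reproved here.

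## 2 Elimination of the control

On a bounded domain $\Omega\subset\mathbb R^d$, $d\le3$, we consider the problem

$$
\min_{y\in H_0^1,\;u\in L^2} J(y,u)=\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\quad\text{subject to}\quad Ly=u,\quad -1\le u\le1, \tag{1}
$$

with $y_d\in L^2$ and $\alpha>0$. Here $Ly=-\operatorname{div}(a\nabla y)+by$ has bounded measurable coefficients, $a$ is symmetric and uniformly positive definite, and $b\ge0$. We write $\langle\cdot,\cdot\rangle$ for both the $L^2$ product and the duality pairing, and fix $\gamma,C>0$ with

$$
\langle L\phi,\phi\rangle\ge\gamma\|\phi\|_{H^1}^2,\qquad \|\phi\|_{L^4}\le C\|\phi\|_{H^1}\qquad\forall\phi\in H_0^1. \tag{2}
$$

The solution operator $S=L^{-1}$ is bounded and symmetric on $L^2$. For pairs $v=(y,\lambda)$ we set $\|v\|_{H^1}^2=\|y\|_{H^1}^2+\|\lambda\|_{H^1}^2$.

Given numbers $\lambda\in\mathbb R$ and $\mu\ge0$, the control $u=u(\lambda;\mu)$, the slacks $s_i$ and the multipliers $\eta_i$ are determined by

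$$
\lambda=\alpha u-\eta_1+\eta_2,\qquad s_1=1+u,\qquad s_2=1-u, \tag{3}
$$

$$
s_i\eta_i=\mu,\qquad s_i,\eta_i\ge0\qquad(i=1,2). \tag{4}
$$

For $\mu>0$ this amounts to $\lambda=\alpha u-\frac{\mu}{1+u}+\frac{\mu}{1-u}$ with $|u|<1$. The right hand side maps $]-1,1[$ smoothly onto $\mathbb R$ with derivative at least $\alpha$. Hence $u,s_i,\eta_i$ are smooth functions of $\lambda$, and $0\le u'\le1/\alpha$, where the prime denotes $\partial_\lambda$. For $\mu=0$ the solution is

$$
u=\max(-1,\min(\lambda/\alpha,1)),\qquad \eta_1=\max(-\alpha-\lambda,0),\qquad \eta_2=\max(\lambda-\alpha,0).
$$

In both cases $u(\cdot\,;\mu)$ is nondecreasing and Lipschitz continuous.

All estimates will pass through the quadratic form

$$
Q(u,\lambda)=\alpha u^2-u\lambda .
$$

For any two solutions of the affine equations (3), regardless of signs, subtraction gives

$$
Q(u-\hat u,\lambda-\hat\lambda)=\sum_{i=1}^2(s_i-\hat s_i)(\eta_i-\hat\eta_i). \tag{5}
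$$

**Lemma 2.1.** *Let $\lambda,\hat\lambda\in\mathbb R$ and $\mu,\hat\mu\ge0$, and set $u=u(\lambda;\mu)$, $\hat u=u(\hat\lambda;\hat\mu)$.*

*(i) We have $Q(u-\hat u,\lambda-\hat\lambda)\le2(\sqrt\mu-\sqrt{\hat\mu})^2$.*

*(ii) If $\hat\mu=\mu>0$, $\lambda^+\in\mathbb R$ and $u^+=u+u'(\lambda;\mu)(\lambda^+-\lambda)$, then*

$$
Q(u^+-\hat u,\lambda^+-\hat\lambda)\le\frac{(\lambda-\hat\lambda)^4}{64\,\alpha^2\mu}.
$$

*Proof.* (i) The nonnegative numbers $s_i\hat\eta_i$ and $\hat s_i\eta_i$ have product $\mu\hat\mu$, so their sum is at least $2\sqrt{\mu\hat\mu}$. Therefore

$$
p_i:=(s_i-\hat s_i)(\eta_i-\hat\eta_i)=\mu+\hat\mu-s_i\hat\eta_i-\hat s_i\eta_i\le(\sqrt\mu-\sqrt{\hat\mu})^2, \tag{6}
$$

and (5) gives the claim.

(ii) Put $s_i^+=s_i+s_i'(\lambda^+-\lambda)$ and $\eta_i^+=\eta_i+\eta_i'(\lambda^+-\lambda)$, with derivatives taken at $\lambda$. Since (3) is affine, it also holds for $(\lambda^+,u^+,s^+,\eta^+)$. Since $(s_i\eta_i)'=0$, we have the tangent equation $\eta_is_i^++s_i\eta_i^+=2\mu$. Thus the numbers

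$$
A=\eta_i(s_i^+-\hat s_i),\qquad B=s_i(\eta_i^+-\hat\eta_i)
$$

have the sum $2\mu-\eta_i\hat s_i-s_i\hat\eta_i=p_i$, and $4AB\le(A+B)^2$ reads

$$
4\mu\,(s_i^+-\hat s_i)(\eta_i^+-\hat\eta_i)\le p_i^2 .
$$

By (6), both $p_i$ are nonpositive. Summing over $i$ and using (5), we obtain

$$
4\mu\,Q(u^+-\hat u,\lambda^+-\hat\lambda)\le(p_1+p_2)^2.
$$

Finally, again by (5),

$$
0\le-(p_1+p_2)=(u-\hat u)(\lambda-\hat\lambda)-\alpha(u-\hat u)^2\le\frac{(\lambda-\hat\lambda)^2}{4\alpha}. \qquad\square
$$

Inserting the pointwise control into the state and adjoint equations leads to the reduced system

$$
F(v;\mu)=\begin{bmatrix}y-y_d+L\lambda\\ Ly-u(\lambda;\mu)\end{bmatrix}=0,\qquad v=(y,\lambda)\in(H_0^1)^2. \tag{7}
$$

The next two lemmas apply both to (7) and to its linearization.

**Lemma 2.2.** *Let $g:L^2\to L^2$ be Lipschitz continuous and monotone, that is, $\langle g(\lambda)-g(\hat\lambda),\lambda-\hat\lambda\rangle\ge0$ for all $\lambda,\hat\lambda$. Then the system*

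$$
y-y_d+L\lambda=0,\qquad Ly=g(\lambda) \tag{8}
$$

*has exactly one solution in $(H_0^1)^2$.*

*Proof.* Via $\lambda=S(y_d-y)$, solutions correspond to fixed points of $Ty=Sg(S(y_d-y))$ in $L^2$. This map has some Lipschitz constant $\ell>0$, and the symmetry of $S$ gives

$$
\langle Ty-T\hat y,y-\hat y\rangle=-\langle g(\lambda)-g(\hat\lambda),\lambda-\hat\lambda\rangle\le0.
$$

Hence $\|\ell^2(y-\hat y)+Ty-T\hat y\|_{L^2}^2\le(\ell^4+\ell^2)\|y-\hat y\|_{L^2}^2$. The map $y\mapsto(\ell^2y+Ty)/(\ell^2+1)$ is therefore a contraction with constant $\ell/\sqrt{\ell^2+1}$, and it has the same fixed points as $T$. $\square$

**Lemma 2.3.** *Let $v=(y,\lambda)\in(H_0^1)^2$ and $u\in L^2$ satisfy $y+L\lambda=0$ and $Ly=u$. Then*

$$
\|v\|_{H^1}^2\le K^2\int_\Omega Q(u,\lambda)\,dx,\qquad\text{where}\quad K=K(\alpha)=\Big(\frac1{\gamma^2}+\frac1{2\gamma\sqrt\alpha}\Big)^{1/2}.
$$

*Proof.* From $\langle u,\lambda\rangle=\langle Ly,\lambda\rangle=\langle L\lambda,y\rangle=-\|y\|_{L^2}^2$ we get the energy identity

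$$
E:=\int_\Omega Q(u,\lambda)\,dx=\alpha\|u\|_{L^2}^2+\|y\|_{L^2}^2 .
$$

By (2),

$$
\gamma\|y\|_{H^1}^2\le\langle u,y\rangle\le\frac{E}{2\sqrt\alpha},\qquad \gamma\|\lambda\|_{H^1}^2\le-\langle y,\lambda\rangle\le\sqrt E\,\|\lambda\|_{H^1}.
$$

The second estimate gives $\|\lambda\|_{H^1}^2\le E/\gamma^2$, and adding the bound on $\|y\|_{H^1}^2$ proves the claim. $\square$

**Theorem 2.4.** *For every $\mu\ge0$, system (7) has a unique solution $v(\mu)$. With $c=K\sqrt{2|\Omega|}$,*

$$
\|v(\mu)-v(\hat\mu)\|_{H^1}\le c\,\big|\sqrt\mu-\sqrt{\hat\mu}\big|\qquad\forall\mu,\hat\mu\ge0. \tag{9}
$$

*If $v(0)=(y,\lambda)$ and $u=u(\lambda;0)$, then $(y,u)$ is the unique solution of (1).*

*Proof.* Lemma 2.2 with $g=u(\cdot\,;\mu)$ gives existence and uniqueness. The differences of two solutions and of their controls satisfy the hypotheses of Lemma 2.3. Integrating Lemma 2.1(i) over $\Omega$ therefore yields (9).

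For the last assertion, let $(\tilde y,\tilde u)$ be admissible in (1). The adjoint equation gives $\langle y-y_d,\tilde y-y\rangle=-\langle\lambda,\tilde u-u\rangle$, so that

$$
J(\tilde y,\tilde u)-J(y,u)\ge\langle\alpha u-\lambda,\tilde u-u\rangle+\frac\alpha2\|\tilde u-u\|_{L^2}^2 .
$$

The first term on the right is nonnegative, because $u$ is the pointwise projection of $\lambda/\alpha$ onto $[-1,1]$. $\square$

## 3 The pathfollowing method

For $\mu>0$, the exact Newton correction $\Delta v$ at $v=(y,\lambda)$ is defined by

$$
\partial_vF(v;\mu)\,\Delta v=-F(v;\mu),\qquad \partial_vF(v;\mu)=\begin{bmatrix}I&L\\L&-u'(\lambda;\mu)\end{bmatrix}. \tag{10}
$$

The method of [11] solves this equation only up to a relative error, whose origin plays no role in the analysis.

**Algorithm 3.1.** Choose $\mu_0>0$, $0<\sigma<1$, $\delta\ge0$ and $v_0\in(H_0^1)^2$. For $k=0,1,\dots$

1. Set $\mu_{k+1}=\sigma\mu_k$.
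2. Find any $\delta v_k\in(H_0^1)^2$ with $\|\delta v_k-\Delta v_k\|_{H^1}\le\delta\|\Delta v_k\|_{H^1}$, where $\Delta v_k$ solves (10) for $v=v_k$ and $\mu=\mu_{k+1}$.
3. Set $v_{k+1}=v_k+\delta v_k$.

*Remark 3.2.* The displayed Newton equation in [11] carries the index $k$ on $\mu$. The convergence proof there takes the step at the updated parameter, and so do we.

**Lemma 3.3.** *For all $\mu>0$ and $v\in(H_0^1)^2$, equation (10) has a unique solution $\Delta v\in(H_0^1)^2$. With $\kappa=KC^2/(8\alpha)$,*

$$
\|v+\Delta v-v(\mu)\|_{H^1}\le\frac{\kappa}{\sqrt\mu}\,\|v-v(\mu)\|_{H^1}^2. \tag{11}
$$

*Proof.* Equation (10) says that $(y^+,\lambda^+)=v+\Delta v$ solves (8) with

$$
g(\lambda^+)=u(\lambda;\mu)+u'(\lambda;\mu)(\lambda^+-\lambda).
$$

Since $0\le u'\le1/\alpha$, Lemma 2.2 applies. Write $u^+=g(\lambda^+)$, $v(\mu)=(\hat y,\hat\lambda)$ and $\hat u=u(\hat\lambda;\mu)$. Lemma 2.3 for the differences and Lemma 2.1(ii) give

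$$
\|v+\Delta v-v(\mu)\|_{H^1}^2\le K^2\int_\Omega Q(u^+-\hat u,\lambda^+-\hat\lambda)\,dx\le\frac{K^2}{64\,\alpha^2\mu}\|\lambda-\hat\lambda\|_{L^4}^4 .
$$

Take square roots and use (2). $\square$

The convergence theorem now follows from (9) and (11).

**Theorem 3.4.** *Let $c$ and $\kappa$ be the constants of Theorem 2.4 and Lemma 3.3. Suppose that*

$$
0<\rho\le\frac1{20\kappa},\qquad 1-\sqrt\sigma\le\frac\rho c,\qquad \frac12\le\sigma<1,\qquad 0\le\delta\le\frac{\sqrt\sigma}4, \tag{12}
$$

*and that $\|v_0-v(\mu_0)\|_{H^1}\le\rho\sqrt{\mu_0}$. Then every step of Algorithm 3.1 is well defined, and for all $k\ge0$*

$$
\|v_k-v(\mu_k)\|_{H^1}\le\rho\sqrt{\mu_k},\qquad \|v_k-v(0)\|_{H^1}\le(\rho+c)\sqrt{\mu_k}. \tag{13}
$$

*Since $\mu_k=\sigma^k\mu_0$, the iterates converge linearly to $v(0)$. For $0<\alpha\le\alpha_{\max}$, the first condition in (12) holds in particular for*

$$
\rho=\frac{\sqrt{\alpha^5}}{10\,\omega},\qquad\text{where}\quad\omega=\tfrac14C^2K(\alpha_{\max})\,\alpha_{\max}^{3/2}. \tag{14}
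$$

*Proof.* The steps are well defined by Lemma 3.3. Assume the first estimate in (13) for some $k$, and abbreviate $\hat v=v(\mu_{k+1})$ and $t=\sqrt{\mu_{k+1}}$. By (9) and (12), the distance to the new central point is

$$
e:=\|v_k-\hat v\|_{H^1}\le\big(\rho+c(1-\sqrt\sigma)\big)\sqrt{\mu_k}\le\frac{2\rho t}{\sqrt\sigma}.
$$

By (11) and (12), the exact Newton step reduces this distance to

$$
e^+:=\|v_k+\Delta v_k-\hat v\|_{H^1}\le\frac{\kappa e^2}{t}\le8\kappa\rho^2t\le\frac25\rho t .
$$

Since $\|\Delta v_k\|_{H^1}\le e^++e$, the inexact step satisfies

$$
\|v_{k+1}-\hat v\|_{H^1}\le(1+\delta)e^++\delta e\le\frac54\cdot\frac25\,\rho t+\frac12\,\rho t=\rho t .
$$

This proves the first estimate in (13) by induction. The second follows from (9) with $\hat\mu=0$.

Finally, $2\kappa\sqrt{\alpha^5}=\frac14C^2K(\alpha)\alpha^{3/2}$ increases with $\alpha$, so it is at most $\omega$ for $\alpha\le\alpha_{\max}$. Hence (14) implies $\rho\le1/(20\kappa)$. $\square$

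*Remark 3.5.* With the choice (14), Theorem 3.4 is [11, Thm. 3.4], now with explicit constants and no upper bound on $\mu_0$. The induction uses $c$ and $\kappa$ only through (9) and (11) for parameters at most $\mu_0$, so any other constants valid there may be inserted. This covers every pair $c,\omega$ allowed in [11]. Indeed, that $c$ satisfies (9), and the Lipschitz condition defining that $\omega$, integrated along the segment from $v$ to $v(\mu)$, gives (11) with $\kappa=\omega/(2\sqrt{\alpha^5})$.

*Remark 3.6.* As $\alpha\to0$, the largest radius permitted by (12) is of order $\alpha^{5/4}$, compared with $\alpha^{5/2}$ in [11]. Correspondingly, $1-\sqrt\sigma$ may be of order $\alpha^{3/2}$.

*Remark 3.7.* No smoothness of $\partial\Omega$ or of the coefficients has been used. The proofs remain valid if $H_0^1$ is replaced by a closed subspace of $H^1$ on which (2) holds, with all equations tested against that subspace. In particular, Theorem 3.4 holds with the same constants for conforming finite elements with exact integration, where $v(\mu)$ then denotes the discrete central path.

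## Conclusion

For the model problem (1), linear convergence of the control reduced short step method follows from two scalar inequalities and one energy identity. The first inequality compares points on two complementarity hyperbolas and controls the central path. The second compares a hyperbola with its tangent and controls the Newton step.
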